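# Near-Optimal Quantum Algorithms for Convex Optimization with Sparse Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of an $L$-smooth convex function over the $\ell_1$ ball or the simplex in $\mathbb R^d$, when the quantum function value oracle accepts only points with at most $s$ nonzero coordinates. Let $\kappa=L/\varepsilon$, where $\varepsilon$ is the target error. The two vector algorithms of He and Lui lie at opposite ends of this scale: one makes $\tilde O(\kappa\sqrt d)$ queries of sparsity $O(\kappa)$, and the other makes $O(\kappa)$ dense queries. For every $s\ge\kappa\,\mathrm{polylog}(d)$, we give an algorithm with $\tilde O(\kappa^{1/3}\sqrt{d/s}+\sqrt\kappa)$ queries and $\tilde O(s)$ qubits. We prove that $\Omega(\kappa^{1/3}\sqrt{d/s})$ queries are necessary, so the algorithm is optimal up to logarithmic factors for $s\le d/\kappa^{1/3}$. When $s$ is below a constant multiple of $\kappa$, no number of queries suffices.

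## 1 Introduction

We study the constrained problem

$$\min_{x\in\mathcal D}f(x),\tag{1}$$

where $\mathcal D\subset\mathbb R^d$ is the unit $\ell_1$ ball or the simplex, and $f$ is convex, $L$-smooth in the $\ell_1$ norm, and accessible through its values. Write $\kappa=L/\varepsilon$. The Frank-Wolfe (FW) method finds an $\varepsilon$-optimal point in $O(\kappa)$ iterations and adds one coordinate per iteration, so it only visits sparse points [2]. Such points are cheap to handle. An $s$-sparse point has a description of $\tilde O(s)$ bits, and evaluating $f(x)=\ell(Ax)$ there involves only $s$ columns of $A$.

He and Lui [1] gave two quantum versions of this method. The first finds each direction by quantum maximum finding. It makes $\tilde O(\kappa\sqrt d)$ queries, and when started at a vertex it evaluates $f$ only at $O(\kappa)$-sparse points. The second uses Jordan's gradient algorithm [3] and makes $O(\kappa)$ queries, but each query perturbs all $d$ coordinates. Placing the two side by side suggests a question:

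*How many quantum queries does sparse convex optimization need if the queries must also be sparse?*

Combining the two algorithms gives a first answer of $\tilde O(\kappa\sqrt{d/s})$ (Section 2.2). Acceleration might be expected to replace $\kappa$ by $\sqrt\kappa$. We show that the correct factor is $\kappa^{1/3}$. The coordinates that matter can be discovered in fewer rounds than an accelerated method takes to optimize over them.

**Contributions.** Table 1 compares our bounds with the earlier ones.

For upper bounds:

- We solve (1) with $\tilde O(\kappa^{1/3}\sqrt{d/s}+\sqrt\kappa)$ queries of sparsity $s$, for every $s\ge\kappa\,\mathrm{polylog}(d)$ (Theorem 1). At $s=\tilde\Theta(\kappa)$ this is $\tilde O(\sqrt d/\kappa^{1/6}+\sqrt\kappa)$. Up to logarithms, the whole optimization then uses no more queries than one iteration of the first algorithm of [1].
- The main new tool is an *audit* of the coordinates outside a small working set. It controls their accumulated gradients with $\tilde O(\sqrt{d/s})$ amortized queries per iteration, although computing an accumulated gradient takes one query per past iteration.

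For lower bounds:

- Every quantum algorithm needs $\Omega(\kappa^{1/3}\sqrt{d/s})$ queries of sparsity $s\le d/4$, provided $d\ge\kappa\ge81$ (Theorem 2). For $s<\kappa/2400$ and $s\le d/2$ the problem is unsolvable (Theorem 3). Both results hold under the Euclidean smoothness assumed in [1].
- Any other fixed encoding of query points in $q$ qubits still needs $\tilde\Omega(\sqrt{d/q})$ queries (Theorem 4). This is a short consequence of a known communication bound.

The closest precedent for our exponent is the ball acceleration method of Carmon, Jambulapati, Jin and Sidford [7, 8] for minimizing a maximum of losses. Wang, Zhang and Li [9] studied its quantum version. Those algorithms hold an explicit point at which each loss costs one query. The corresponding object here is an average of many past gradients of a black box, which is why audits are needed.

Section 2 describes the model. Sections 3 and 4 present the algorithm and the lower bounds, and Section 5 lists open questions. Appendix A contains extensions and further related work. The proofs are collected in Appendix B.

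**Table 1.** Total number of value queries, with $\kappa=L/\varepsilon$.

| Algorithm or bound | Query sparsity | Queries |
|---|---|---|
| FW with maximum finding [1, Theorems 1, 2] | $O(\kappa)$ | $\tilde O(\kappa\sqrt d)$ |
| FW with Jordan's algorithm [1, Theorem 5] | $d$ | $O(\kappa)$ |
| Acceleration [6] with Jordan's algorithm | $d$ | $\tilde O(\sqrt\kappa)$ |
| Blockwise FW (Section 2.2) | $s\ge C\kappa$ | $\tilde O(\kappa\sqrt{d/s})$ |
| **Theorem 1** | $s\ge\kappa\,\mathrm{polylog}(d)$ | $\tilde O(\kappa^{1/3}\sqrt{d/s}+\sqrt\kappa)$ |
| **Theorem 2** | $s\le d/4$ | $\Omega(\kappa^{1/3}\sqrt{d/s})$ |
| **Theorem 3** | $s<\kappa/2400$, $s\le d/2$ | impossible |

## 2 Preliminaries

### 2.1 Notations and Assumptions

Let $\Delta_n$ be the simplex in $\mathbb R^n$, and let $\Delta(W)$ be its face supported on $W\subseteq[n]$. We write $x^*$ for a minimizer of (1) and $f^*=f(x^*)$. We assume $\kappa\ge1$.

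**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex, and $\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1$ for all $x,y$. A bound $G\ge L$ on $\|\nabla f\|_\infty$ over $\mathcal D$ is known.

The number $G$ affects only the number of bits in a register. The constant $L$ is at most the Euclidean smoothness constant. The bounds of [1] are stated with the curvature $C_f\le4L$. Equality holds for quadratics on the $\ell_1$ ball, while for other functions $C_f$ can be smaller.

**Assumption 2 (Sparse value oracle).** We can apply $|x\rangle|a\rangle\mapsto|x\rangle|a+f(x)\rangle$ and its inverse, where $x\in\mathbb R^d$ is written as a list of at most $s$ pairs (index, value). The indices and values may be in superposition.

We count queries and qubits. Classical computation and classical memory are free, and classical data may determine the circuits.

The Bregman divergence $D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$ satisfies the standard inequalities

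$$\frac1{2L}\|\nabla f(u)-\nabla f(x)\|_\infty^2\le D(u,x)\le\frac L2\|u-x\|_1^2.\tag{2}$$

We use two quantum subroutines.

- *Minimum finding* [10] returns the least of $m$ values with $O(\sqrt m\log(1/\delta))$ queries and failure probability $\delta$.
- *Fixed-point amplitude amplification* [11] raises any success probability of at least $p$ to at least $1/2$. It uses $O(1/\sqrt p)$ iterations, on a schedule that depends only on $p$. It preserves the state conditioned on success.

### 2.2 Blockwise Frank-Wolfe Algorithm

At an $(s/2)$-sparse point, Jordan's algorithm returns any $s/2$ partial derivatives with $O(1)$ queries of sparsity $s$ (Lemma 1 below). Split the coordinates into blocks of size $s/2$ and apply minimum finding to the blocks. This yields an FW direction with $\tilde O(\sqrt{d/s})$ queries. We call this operation a *scan*. The FW method performs $O(\kappa)$ scans, and our goal is to reduce the work to that of $\tilde O(\kappa^{1/3})$ scans.

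## 3 Quantum Frank-Wolfe Algorithms with Sparse Queries

### 3.1 The Simplex and the $\ell_1$ Ball

The map $(x^+,x^-)\mapsto x^+-x^-$ sends $\Delta_{2d}$ onto the $\ell_1$ ball, and it increases neither sparsity nor the smoothness constant. We therefore work on $\Delta_n$ with $n\in\{d,2d\}$, and scale $f$ so that $L=1$. Put

$$b=\lfloor s/2\rfloor,\qquad R=\sqrt{n/b}.$$

**Batched gradient circuit.** Our searches need the same answer every time a partial derivative is recomputed. Fix a precision $\eta$. After choosing a point $x$, draw $\omega$ uniformly from $[0,1)$, store it with $x$, and define

$$\tilde\nabla_if(x)=\eta\lfloor\nabla_if(x)/\eta+\omega\rfloor .$$

Then $\|\tilde\nabla f(x)-\nabla f(x)\|_\infty\le\eta$. The next lemma combines Jordan's algorithm [3, 4] with rounding by a random shift, as in [26].

**Lemma 1 (Batched gradient circuit).** *Let $x\in\Delta_n$ be $b$-sparse and let $\eta,\delta\in(0,1]$. With probability at least $1-2n\delta$ over $\omega$, a circuit with $O(1)$ queries of sparsity $s$ implements*

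$$|i_1,\dots,i_b\rangle|y\rangle\mapsto|i_1,\dots,i_b\rangle\,\big|y\oplus(\tilde\nabla_{i_1}f(x),\dots,\tilde\nabla_{i_b}f(x))\big\rangle$$

*on lists of distinct indices, with error at most $2\delta$ in norm. It uses $b\,\mathrm{polylog}(nG/\eta\delta)$ qubits.*

See Appendix B.1 for the proof. Suppose $u,x\in\Delta(W)$ with $|W|\le b$. From $f(u)$, $f(x)$ and the entries of $\tilde\nabla f(x)$ on $W$, we can then compute a number $\tilde D(u,x)$ with

$$D(u,x)\le\tilde D(u,x)\le D(u,x)+6\eta .$$

**Parallel search circuit.** A batch of $b$ tests can drive $b$ Grover searches at once [12]. We also use a cheap test to filter the candidates for an expensive one, as in variable-time search [13].

**Lemma 2 (Parallel search with a filter).** *Let $V'\subseteq V\subseteq[n]$, and suppose $|V|\le\nu b$ for a known $\nu$. Suppose that $b$ distinct indices can be tested coherently for membership in $V$ with $c$ queries, and in $V'$ with $c'$ queries. With failure probability $\delta$, and up to factors $\mathrm{polylog}(n/\delta)$:*

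1. *$V$ can be listed with $cR\sqrt{1+\nu}$ queries.*
2. *If $|V'|\le b$, then $V'$ can be listed with $cR+c'\sqrt{1+\nu}$ queries.*

See Appendix B.2 for the proof.

**Phases.** A phase receives a point $x^0$ with $f(x^0)-f^*\le h$, where $\varepsilon<h\le4$, and halves this bound. Let $\lambda=\lceil c_0\ln n\rceil$, and set

$$\mu=\frac h{20\lambda^3},\qquad\alpha=\mu^{1/3},\qquad\Gamma=\mu^{2/3}.$$

Let $N$ be the least power of two above $1500\lambda^3/\alpha$, so that $N=O(\lambda^4\kappa^{1/3})$. The precisions are $\zeta=N^{-5}$ and $\eta=\zeta^3$. We assume

$$\kappa\le n,\qquad b\ge\lambda^4N^3.\tag{3}$$

The absolute constant $c_0$ is large enough that $\lambda\ge40$, that $\lambda\ge\log_2(Nn)+2$, and that there are at most $\lambda$ phases.

The algorithm keeps its points on a face $\Delta(W)$. When a scan finds an FW gap of at least $\Gamma$, it takes an FW step and gains $\Omega(\Gamma^2)$. Otherwise it takes a proximal step of weight at most $\alpha$ inside $\Delta(W)$. The phase ends when the total weight reaches a constant. Ignoring a coordinate during one proximal step costs about $\alpha\Gamma$, which must stay below $h$. Balancing the two step counts, roughly $h/\Gamma^2$ and $\Gamma/h$, gives the exponent $1/3$.

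The proximal step is a contracting proximal step [14], damped as in [15, 8], with fixed-share mixing [16]. It solves the following subproblem.

**Lemma 3 (Proximal subproblem).** *Let $x,\bar z\in\Delta(W)$, where $\bar z$ is positive on $W$. A $\zeta^2$-minimizer over $v\in\Delta(W)$ of*

$$(1+\alpha)f\Big(\frac{x+\alpha v}{1+\alpha}\Big)+\mu\,\mathrm{KL}(v\|\bar z)\tag{4}$$

*can be computed from the entries on $W$ of $O(\lambda/\sqrt\alpha)$ rounded gradients, all taken at points of $\Delta(W)$.*

See Appendix B.3 for the proof.

**Audits.** The $t$-th proximal step produces a weight $a_t$ and a rounded gradient $g_t$. The vector $g_t$ is never read in full. We store its base point and shift, and access it through Lemma 1.

For each $w\in\{2,4,\dots,N\}$ and $i\in[n]$, draw an independent priority $\xi_{w,i}$ uniformly from $[0,1]$. Define a counter $k_{w,i}$, initially zero, and put

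$$p_{w,i}=\min\Big\{1,\ 2^{k_{w,i}}\frac b{n\lambda^3}\Big\},\qquad S_w=\{1\}\cup\{i:\xi_{w,i}\le p_{w,i}\}.$$

A *window of length $w$* is an interval $I=\{t-w+1,\dots,t\}$ with $w\mid t$. Its audit *flags* the coordinates in

$$V_I=\Big\{i:\ y^I_i<\min_{j\in S_w}y^I_j-4\mu\Big\},\qquad\text{where }y^I=\sum_{\tau\in I}a_\tau g_\tau .\tag{5}$$

It then increments $k_{w,i}$ for all $i\in V_I$. The coordinates that enter $S_w$ as a result form a set $V_I'\subseteq V_I$. This is Clarkson's doubling rule [17], applied to a sample that is never discarded. The counters need not be stored, because they can be recomputed from the earlier windows.

> **Algorithm 1. One phase of quantum Frank-Wolfe with audits**
>
> **Input:** $h$, and $x^0\in\Delta_n$ with $f(x^0)-f^*\le h$.
>
> **Initialize:** Draw the priorities. Set $x=z_0=x^0$, $t=0$ and $W=\mathrm{supp}(x^0)\cup\bigcup_wS_w$.
>
> **While** $a_1+\dots+a_t<4$:
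>
> 1. Let $g=\tilde\nabla f(x)$. Scan for the first index $i$ that minimizes $g_i$.
> 2. If $\langle g,x-e_i\rangle\ge\Gamma$, set $x\leftarrow x+\frac\Gamma4(e_i-x)$, add $i$ to $W$, and start the next iteration.
> 3. Increment $t$. Let $\bar z_t=(1-\frac1N)z_{t-1}+\frac1N\mathrm{Unif}(W)$.
> 4. Let $v_t$ be a $\zeta^2$-minimizer of (4) with $\bar z=\bar z_t$. Put $\hat x_t=\frac{x+\alpha v_t}{1+\alpha}$ and $g_t=\tilde\nabla f(\hat x_t)$.
> 5. Let $\theta_t$ be the largest of $1,\frac12,\frac14,\dots$ with $\theta_t\tilde D(x,\hat x_t)\le\Gamma^2$. Put $a_t=\theta_t\alpha$.
> 6. Set $x\leftarrow x+\theta_t(\hat x_t-x)$. Define $z_t\in\Delta(W)$ by $z_{t,j}\propto\bar z_{t,j}\exp(-a_tg_{t,j}/\mu)$.
> 7. Audit every window $I$ that ends at $t$, and add $V'_I$ to $W$.
>
> **Output:** $\sum_ta_t\hat x_t\big/\sum_ta_t$.

**Convergence Analysis.** Lemmas 4–6 concern the process in which all subroutines answer correctly. Their proofs are in Appendices B.4–B.6. Convergence rests on the fact that a coordinate can be flagged only logarithmically often before it enters the sample.

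**Lemma 4 (Convergence of a phase).** *For every outcome of the random choices, Algorithm 1 stops after fewer than $N$ iterations and outputs a point of value at most $f^*+h/2$. Moreover, $\sum_ta_tD(x^0,\hat x_t)\le7h$.*

It remains to show that audits are cheap and that $W$ stays small. For this we show that every flagged set lies in a set that has a short description and misses the sample.

**Lemma 5 (Short descriptions).** *For each $w$ there are families $\mathcal K_0,\mathcal K_1,\dots$ of subsets of $[n]$, determined before the priorities are drawn, with $|\mathcal K_k|\le e^{\lambda(k+1)}$ and the following property. At the start of the audit of any window $I$ of length $w$, there are*

$$k\le\frac{2w\alpha}{\mu^2}\sum_{t\in I}a_tD(x^0,\hat x_t)$$

*and $K\in\mathcal K_k$ such that $V_I\subseteq K$ and $K\cap S_w=\emptyset$.*

Before each audit the algorithm can compute

$$E_I=3\lambda\Big(1+\frac{2w\alpha}{\mu^2}\sum_{t\in I}a_t\tilde D(x^0,\hat x_t)\Big).$$

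**Lemma 6 (Size of the audits).** *Fix $w$. The windows of length $w$ satisfy $\sum_IE_I\le\lambda wN^2$. With probability at least $1-(N+2)e^{-\lambda}$, all of them satisfy*

$$|V_I|\le E_I\lambda^3R^2,\qquad|V'_I|\le12E_I,$$

*and $|S_w|\le19b/\lambda^3$ throughout the phase.*

Combining these lemmas gives the main upper bound, proved in Appendix B.7.

**Theorem 1 (Quantum FW with sparse queries).** *There is an absolute constant $C$ such that the following holds for $d\ge2$ and $C\kappa\log^{16}d\le s\le d$. Under Assumptions 1 and 2, a quantum algorithm finds an $\varepsilon$-optimal solution of (1), with probability at least $1-1/d$, using*

$$\tilde O\Big(\kappa^{1/3}\sqrt{d/s}+\sqrt\kappa\Big)$$

*queries and $s\,\mathrm{polylog}(dG/L)$ qubits.*

### 3.2 Extensions: Finite Atomic Sets

Let $\mathcal D=\mathrm{conv}\{A_1,\dots,A_n\}$. Applying Theorem 1 to $F(x)=f(\sum_ix_iA_i)$ on $\Delta_n$ gives the following.

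**Corollary 1.** *Let $f$ be convex and $L_2$-smooth in the Euclidean norm, with a known bound on its gradient over $\mathcal D$. Let $\kappa=L_2\max_i\|A_i\|_2^2/\varepsilon\ge1$. For $n\ge2$ and $C\kappa\log^{16}n\le s\le n$, an $\varepsilon$-optimal point of $\mathcal D$ can be found with $\tilde O(\kappa^{1/3}\sqrt{n/s}+\sqrt\kappa)$ queries, each at a linear combination of at most $s$ atoms.*

## 4 Quantum Lower Bounds for Sparse Queries

The results of this section hold for both the simplex and the $\ell_1$ ball. Queries may be arbitrary $s$-sparse points of $\mathbb R^d$, and the answers may have any precision.

### 4.1 The Number of Queries

**Hard functions.** We hide a sequence $c=(c_1,\dots,c_T)\in[d]^T$ in a smoothed maximum with decreasing offsets, in the style of Nemirovski [19]. In the plain construction, a large negative entry would expose a late term of the sequence. We prevent this with a one-sided penalty.

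Let $\gamma=1/(10T^2)$, and define

$$\rho(u)=\begin{cases}0,&u\ge0,\\u^2/(2\gamma),&-\gamma\le u\le0,\\-u-\gamma/2,&u\le-\gamma.\end{cases}$$

Put

$$\ell_t(x)=\gamma\sum_{i\ne c_t}\rho(x_i)-\gamma x_{c_t}-2\gamma^2t,\qquad f_c(x)=\max_{p\in\Delta_T}\Big\{\sum_tp_t\ell_t(x)-\frac{\gamma^2}2\|p\|_2^2\Big\}.$$

For $J\subseteq[d]$, let $\mathrm{pre}_c(J)$ be the longest prefix of $c$ whose entries all lie in $J$.

**Lemma 7 (Hidden chain).** *The value $f_c(x)$ is determined by $x$ and $\mathrm{pre}_c(\mathrm{supp}\,x)$. If the entries of $c$ are distinct, then $f_c$ is convex and $2$-smooth in the Euclidean norm, and*

$$x_{c_T}\le\frac1{2T}\quad\Longrightarrow\quad f_c(x)\ge\min_{\mathcal D}f_c+\frac1{40T^3}.$$

**Prefix search.** The $T$ hidden coordinates must be found one after another, even by a quantum algorithm. We prove this by purifying the hidden sequence, as in Zhandry's recording method [20].

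**Lemma 8 (Prefix search).** *Let $s\le d/4$ and $d\ge81T$, and let $c$ be uniform in $[d]^T$. Suppose a quantum algorithm queries $\mathrm{pre}_c$ on sets of size at most $s$. Suppose also that, with probability at least $0.66$, it outputs a set of size at most $2T$ containing $c_T$. Then it makes at least $T\sqrt{d/s}/40$ queries.*

**Theorem 2 (Query lower bound).** *Let $81\le\kappa\le d$ and $1\le s\le d/4$. Every quantum algorithm that solves (1) to error $\varepsilon$ with probability $2/3$ needs $\Omega(\kappa^{1/3}\sqrt{d/s})$ queries of sparsity $s$. This holds even for functions that are $L$-smooth in the Euclidean norm.*

These three statements are proved in Appendices B.8–B.10. By Theorems 1 and 2, for $\kappa\ge81$ the query complexity is

$$\tilde\Theta\big(\kappa^{1/3}\sqrt{d/s}\big)\qquad\text{whenever}\quad C\kappa\log^{16}d\le s\le d/\kappa^{1/3}.$$

### 4.2 The Sparsity Threshold

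It is well known that an $\varepsilon$-optimal *output* may need $\Omega(\kappa)$ nonzero entries [2]. This alone does not restrict the queries, since a quadratic is determined by its values at $2$-sparse points. For general smooth functions, the queries face the same threshold.

**Theorem 3 (Sparsity threshold).** *Let $1\le s<\kappa/2400$ and $d\ge2s$. There are two convex functions, $L$-smooth in the Euclidean norm, that agree at all $s$-sparse points and have no common $\varepsilon$-optimal solution. Hence no algorithm succeeds on both with probability above $1/2$.*

See Appendix B.11 for the proof.

## 5 Conclusion and Future Work

We determined how query sparsity trades against the number of quantum queries in smooth convex optimization over the $\ell_1$ ball and the simplex. Up to logarithmic factors, the problem becomes solvable at $s\approx\kappa$. From there to $s\approx d/\kappa^{1/3}$, its complexity is $\kappa^{1/3}\sqrt{d/s}$.

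For denser queries our bound is $\tilde O(\sqrt\kappa)$, the same as for acceleration with unrestricted queries, and we do not prove that it is optimal. We also do not know whether $L$ can be replaced by the curvature $C_f$, because Lemma 5 uses smoothness outside the feasible set. A further question is whether dense query points with short descriptions can lower the exponent $1/3$.

## References

[1] J. He and J. C. S. Lui. Quantum algorithms for projection-free sparse convex optimization. arXiv:2507.08543, 2025.

[2] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.

[3] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95, 2005.

[4] A. Gilyén, S. Arunachalam and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA, 2019.

[5] Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. arXiv:2110.13086.

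[6] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[7] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021.

[8] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.

[9] H. Wang, C. Zhang and T. Li. Near-optimal quantum algorithm for minimizing the maximal loss. ICLR, 2024.

[10] C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. quant-ph/9607014.

[11] T. Yoder, G. H. Low and I. Chuang. Fixed-point quantum search with an optimal number of queries. *Phys. Rev. Lett.* 113, 2014.

[12] L. Grover and J. Radhakrishnan. Quantum search for multiple items using parallel queries. quant-ph/0407217.

[13] A. Ambainis. Quantum search with variable times. *Theory Comput. Syst.* 47, 2010.

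[14] N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.* 30, 2020.

[15] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. NeurIPS, 2022.

[16] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.

[17] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[18] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR* 2, 2002.

[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[20] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO, 2019.

[21] M. Braverman, A. Garg, Y. K. Ko, J. Mao and D. Touchette. Near-optimal bounds on the bounded-round quantum communication complexity of disjointness. *SIAM J. Comput.* 47, 2018.

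[22] B. Augustino et al. Fast convex optimization with quantum gradient methods. arXiv:2503.17356.

[23] É. Objois and A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348.

[24] A. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.

[25] B. Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.

[26] A. Ta-Shma. Inverting well conditioned matrices in quantum logspace. STOC, 2013.

# Appendix

## A Extension and Discussion

### A.1 Other Encodings of the Query Point

A short register could also name a dense point, such as a row of a fixed sketching matrix. This cannot improve the dependence on the dimension.

Fix in advance any map $\pi$ from labels to $\mathbb R^d$, and consider the oracle $|z\rangle|a\rangle\mapsto|z\rangle|a+f(\pi(z))\rangle$. The addition is modular in a fixed-point register, and the added value may be wrong by one unit in the last place.

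**Theorem 4.** *Suppose the two registers have $q\ge\log_2d$ qubits in total. Then solving (1) with probability $2/3$ takes $\tilde\Omega(\sqrt{d/q})$ queries, even for linear $f$ and with unlimited workspace.*

See Appendix B.12 for the proof. For fixed $\kappa$, Theorem 1 attains this bound up to logarithmic factors.

### A.2 A Classical Consequence

Run Algorithm 1 with $s=\tilde\Theta(\kappa)$, and read $g$ and $g_t$ in full. The audits then need no further access to $f$. So (1) can be solved with $\tilde O(\kappa^{1/3})$ full gradients, all at $\tilde O(\kappa)$-sparse points, together with $\tilde O(\sqrt\kappa)$ gradients restricted to $\tilde O(\kappa)$ coordinates. In the language of column generation, $\tilde O(\kappa^{1/3})$ pricing rounds suffice.

### A.3 Extended Related Works

Chen and de Wolf [5] combined FW with quantum minimum finding for Lasso, in a model where entries of the data are queried. Augustino et al. [22] combined quantum gradient estimation with mirror descent and mirror prox, using dense queries. Lower bounds for unrestricted quantum queries appear in [24, 25].

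For the maximum of $m$ Lipschitz convex losses on a Euclidean ball, [7] proves that $m\varepsilon^{-2/3}$ is the right leading term for large $m$, up to logarithms. The dual of a least-squares instance of (1) has a similar form, and the balance behind our exponent is analogous. The quantum bounds of [9] for that problem are $\tilde O(\sqrt m\,\varepsilon^{-5/3}+\varepsilon^{-8/3})$ and $\tilde\Omega(\sqrt m\,\varepsilon^{-2/3})$. Their lower bound also uses a sequence of dependent searches.

Clarkson's method is combined with Grover search for linear programs in [23]. The idea in Lemma 5 of obtaining a cover from the steps of an iterative method goes back at least to Zhang [18].

## B Proof Detail

In B.1–B.7 we have $L=1$. The parameters satisfy $1500/N\le\alpha\le1$, $\Gamma=\alpha^2$ and $\mu=\alpha^3$. In particular, $4N\zeta\le\mu$ and $\eta\le\Gamma^2/100$.

### B.1 Proof of Lemma 1

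Prepare the uniform superposition over $u\in\{0,\dots,M-1\}^b$. With two queries of sparsity $2b$, apply the phase

$$\exp\Big(\frac{2\pi\mathrm i}{4G\sigma}\,f\Big(x+\sigma\sum_ku_ke_{i_k}\Big)\Big).$$

By (2), its angle differs from its linearization in $u$ by at most $\sigma b^2M^2/G$. Under the linearized phase, register $k$ is a Fourier state of frequency $\nabla_{i_k}f(x)/(4G)\in[-\frac14,\frac14]$. The inverse Fourier transform returns this frequency to within $M^{-1/2}$, except with probability $O(M^{-1/2})$.

Choose $M$, and then $1/\sigma$, polynomially large in $nG/\eta\delta$. Then all $b$ derivative estimates are within $\eta\delta$ of the truth, except with probability $\delta^2$. This remains true if $x$ and the values of $f$ are rounded to $O(\log(nG/\eta\delta))$ bits after the binary point. The values of $f$ are needed only modulo $4G\sigma$.

With probability at least $1-2n\delta$, each of the numbers $\nabla_if(x)/\eta+\omega$ is farther than $\delta$ from every integer. In that case every accurate estimate rounds to $\tilde\nabla_if(x)$. Round the estimates, XOR them into the output, and undo the estimation. The error is at most $2\delta$ for each list of indices. The circuit preserves the list, so the same bound holds for superpositions. ∎

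### B.2 Proof of Lemma 2

Assign each index independently to one of $b$ lanes. By a Chernoff bound, for a suitable $r=O(\log(n/\delta))$ the following holds with probability at least $1-\delta/2$. Each lane contains at most $m=\lceil rn/b\rceil$ indices and at most $v=\min\{m,r(1+\nu)\}$ elements of $V$. In part 2, each lane also contains at most $r$ elements of $V'$.

Pad each lane to size $m$ with unmarked dummies, which perturb no coordinate. All lanes run on the same schedule, so one batch of tests serves all of them.

Let $j\ge0$ be the largest integer with $2j+1\le\sqrt{m/v}$. Then $2j+1\ge\frac13\sqrt{m/v}$. Let $\mathcal A$ perform $j$ Grover iterations for $V$. In a lane with $1\le k\le v$ elements of $V$, put $\sin^2\vartheta=k/m$. Since $(2j+1)\vartheta\le\pi/2$, the circuit $\mathcal A$ outputs each of these elements with probability

$$\frac{\sin^2((2j+1)\vartheta)}k\ge\frac4{\pi^2}\cdot\frac{(2j+1)^2}m\ge\frac1{23v}.$$

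For part 1, run $\mathcal A$ and test its outputs $O(vr)$ times. This finds all of $V$ with $O(cr\sqrt{mv})$ queries.

For part 2, apply fixed-point amplification for $V'$ to $\mathcal A$, with $p=1/(23v)$. This costs $O(c\sqrt m+c'\sqrt v)$ queries. The elements of $V'$ within a lane are equally likely, so each is output with probability at least $1/(2r)$. Repeat $O(r^2)$ times and test the outputs. ∎

### B.3 Proof of Lemma 3

We use a standard accelerated scheme, and include the analysis to account for rounding. Write (4) as $\phi+\psi$, where $\phi$ is $\alpha^2$-smooth and $\psi=\mu\,\mathrm{KL}(\cdot\|\bar z)$. By Pinsker's inequality, $\psi$ is $\mu$-strongly convex in the $\ell_1$ norm.

A rounded gradient gives $\nabla\phi(p)$ to within $\eta$. Lowering the resulting linearization by $2\eta$ gives an affine function $l_p$ with

$$l_p(v)\le\phi(v)\le l_p(v)+\tfrac{\alpha^2}2\|v-p\|_1^2+4\eta\qquad(v\in\Delta(W)).$$

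Let $\tau=\sqrt\alpha/2$ and $M_0=l_{\bar z}$. Let $u_k$ minimize $M_k+\psi$ over $\Delta(W)$, and call the minimum $m_k$. Starting from $r_0=u_0$, set

$$p_k=(1-\tau)r_k+\tau u_k,\qquad M_{k+1}=(1-\tau)M_k+\tau l_{p_k},\qquad r_{k+1}=(1-\tau)r_k+\tau u_{k+1}.$$

Put $\Lambda_k=(l_{p_k}+\psi)(u_{k+1})$ and $\delta_k=\|u_{k+1}-u_k\|_1$. Strong convexity gives

$$m_{k+1}\ge(1-\tau)\big(m_k+\tfrac\mu2\delta_k^2\big)+\tau\Lambda_k.$$

Since $r_{k+1}-p_k=\tau(u_{k+1}-u_k)$, we also have

$$(\phi+\psi)(r_{k+1})\le(1-\tau)(\phi+\psi)(r_k)+\tau\Lambda_k+\tfrac{\alpha^2\tau^2}2\delta_k^2+4\eta .$$

Now $\alpha^2\tau^2=\mu/4\le(1-\tau)\mu$. Hence $\mathrm{gap}_k=(\phi+\psi)(r_k)-m_k$ satisfies

$$\mathrm{gap}_{k+1}\le(1-\tau)\,\mathrm{gap}_k+4\eta,\qquad\mathrm{gap}_0\le3 .$$

Since $M_k\le\phi$, the gap bounds the suboptimality of $r_k$. Finally, $4\eta/\tau\le\zeta^2/2$, so $O(\tau^{-1}\log(1/\zeta))$ steps suffice. ∎

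### B.4 Proof of Lemma 4

For an interval $I$ of proximal steps, define

$$\mathrm{Reg}_I(u)=\sum_{t\in I}a_t\langle g_t,v_t-u\rangle .$$

This is affine in $u$. Until termination is established, we consider only the first $N$ iterations. The total weight is always less than $5$.

**Step 1: regret inside the working set.** We claim that

$$\mathrm{Reg}_I(u)\le\lambda\mu\quad\text{if }\mathrm{supp}(u)\subseteq W\text{ at the first step of }I.\tag{6}$$

Compare the value of (4) at $v_t$ with its value at $v_t+\zeta(v-v_t)$, for any $v\in\Delta(W)$. Smoothness of the first term and convexity of the second give

$$\alpha\langle\nabla f(\hat x_t),v-v_t\rangle+\mu\,\mathrm{KL}(v\|\bar z_t)-\mu\,\mathrm{KL}(v_t\|\bar z_t)\ge-3\zeta .$$

Define

$$\Psi(a)=\min_{v\in\Delta(W)}\big\{a\langle g_t,v\rangle+\mu\,\mathrm{KL}(v\|\bar z_t)\big\}=-\mu\ln\sum_j\bar z_{t,j}e^{-ag_{t,j}/\mu}.$$

The previous inequality yields $\Psi(\alpha)\ge\alpha\langle g_t,v_t\rangle-4\zeta$. The function $\Psi$ is concave and $\Psi(0)=0$, so

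$$\Psi(a_t)\ge\theta_t\Psi(\alpha)\ge a_t\langle g_t,v_t\rangle-4\zeta .$$

For $j\in W$, this says

$$a_t\langle g_t,v_t-e_j\rangle\le\mu\ln\frac{z_{t,j}}{\bar z_{t,j}}+4\zeta .$$

Sum over $I$, using $\bar z_{t,j}\ge1/(Nn)$ at the first step, $\bar z_{t+1,j}\ge(1-1/N)z_{t,j}$ afterwards, and $z_{t,j}\le1$. We get

$$\mathrm{Reg}_I(e_j)\le\mu(\ln(Nn)+1)+4N\zeta\le\lambda\mu ,$$

which proves (6).

**Step 2: a progress inequality.** By (2), an FW step decreases $f$ by at least

$$\frac\Gamma4(\Gamma-2\eta)-\frac{\Gamma^2}8\ge\frac{\Gamma^2}{10}.$$

Now consider a proximal step from $x$ to $x^+$. We have $x-\hat x_t=\alpha(\hat x_t-v_t)$. By convexity, for every $u\in\Delta_n$,

$$\begin{aligned}f(x)-f(x^+)&\ge\theta_t\big(f(x)-f(\hat x_t)\big)\\&=\theta_tD(x,\hat x_t)+a_t\langle\nabla f(\hat x_t),\hat x_t-v_t\rangle\\&\ge\theta_tD(x,\hat x_t)+a_t\big(f(\hat x_t)-f(u)+D(u,\hat x_t)\big)-a_t\langle g_t,v_t-u\rangle-2\eta a_t .\end{aligned}$$

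If $\theta_t<1$, then $\theta_tD(x,\hat x_t)\ge\Gamma^2/2-6\eta\ge\Gamma^2/10$.

Let $m$ count the FW steps together with the proximal steps that have $\theta_t<1$. The net decrease of $f$ is at most $h$. Summing over the iterations so far gives

$$\frac{m\Gamma^2}{10}+\sum_{\tau\le t}a_\tau\big(f(\hat x_\tau)-f(u)+D(u,\hat x_\tau)\big)\le h+\mathrm{Reg}_{[1,t]}(u)+\mu .\tag{7}$$

**Step 3: termination.** Take $u=x^0$ in (7). By (6) and the bound $f(\hat x_\tau)-f(x^0)\ge-h$,

$$\frac{m\Gamma^2}{10}+\sum_\tau a_\tau D(x^0,\hat x_\tau)\le7h .$$

This proves the last assertion of the lemma, and it gives $m\le70h/\Gamma^2=1400\lambda^3/\alpha$. Every other iteration has weight $\alpha$, so there are at most $5/\alpha$ of those. The number of iterations therefore never reaches $N$.

**Step 4: regret against every coordinate.** Fix $i\in[n]$. First consider a single proximal step, taken from $x$. The test in line 2 failed, so $\langle g,x-e_i\rangle<\Gamma$. By (2) and the choice of $\theta_t$,

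$$\theta_t\|g_t-g\|_\infty\le2\eta+\sqrt{2\theta_tD(x,\hat x_t)}\le2\Gamma .$$

Hence $a_t\langle g_t,x-e_i\rangle\le5\alpha\Gamma=5\mu$. Adding (6) for $u=x$ gives $\mathrm{Reg}_{\{t\}}(e_i)\le2\lambda\mu$.

Next consider a window $I$ of length $w$ that does not flag $i$. Let $j\in S_w$ attain the minimum in (5). The set $S_w$ changes only at audits of length $w$, so $j\in W$ at the first step of $I$. By (6),

$$\mathrm{Reg}_I(e_i)\le\mathrm{Reg}_I(e_j)+4\mu\le2\lambda\mu .$$

Members of $S_w$ are never flagged by windows of length $w$, and $p_{w,i}\ge1/n$ initially. So at most $\lceil\log_2n\rceil$ windows of each length flag $i$.

Partition $[1,t]$ into at most $1+\log_2N$ dyadic intervals, and repeatedly halve any piece that flags $i$. Each halving adds one piece. The final partition has at most

$$(1+\log_2N)(1+\lceil\log_2n\rceil)\le\lambda^2$$

pieces, each a single step or a window that does not flag $i$. Therefore $\mathrm{Reg}_{[1,t]}(e_i)\le2\lambda^3\mu=h/10$ for every $i$.

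Finally, take $u=x^*$ in (7). This gives $\sum_ta_t(f(\hat x_t)-f^*)\le2h$. The total weight is at least $4$, and convexity completes the proof. ∎

### B.5 Proof of Lemma 5

Consider the points obtained from $x^0$ by at most $k$ moves of the form $\pm\frac\mu{w\alpha}e_i$. Let $\mathcal K_k$ consist of all sets $\{i:\nabla_if(u)<r\}$, where $u$ is such a point and $r\in\mathbb R$. Then

$$|\mathcal K_k|\le(n+1)(2n+1)^k\le e^{\lambda(k+1)}.$$

Given $I$, put $A=\sum_{t\in I}a_t\le w\alpha$ and

$$\Phi(u)=\sum_{t\in I}a_tD(u,\hat x_t).$$

This function is nonnegative and $w\alpha$-smooth on $\mathbb R^n$. Its gradient is $A\nabla f(u)-\sum_{t\in I}a_t\nabla f(\hat x_t)$.

If $|\nabla_i\Phi(u)|>\mu$, then one move along $\pm e_i$ decreases $\Phi$ by at least $\mu^2/(2w\alpha)$. Starting from $x^0$, after some $k\le2w\alpha\Phi(x^0)/\mu^2$ moves we therefore reach a point $u$ with $\|\nabla\Phi(u)\|_\infty\le\mu$. At this point,

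$$\|A\nabla f(u)-y^I\|_\infty\le\mu+5\eta\le2\mu .$$

The set

$$K=\Big\{i:\ A\nabla_if(u)<\min_{j\in S_w}y^I_j-2\mu\Big\}$$

belongs to $\mathcal K_k$, contains $V_I$, and is disjoint from $S_w$. ∎

### B.6 Proof of Lemma 6

We omit $w$ from the subscripts of $p$, $\xi$ and $S$. By Lemma 4, $\sum_ta_t\tilde D(x^0,\hat x_t)\le8h$. Hence

$$\sum_IE_I\le3\lambda\big(N+320\lambda^3w/\alpha^2\big)\le\lambda wN^2 .$$

Condition on all randomness other than the priorities of this length and phase. The process depends on these priorities only through the successive sets $S$.

Fix $K\subseteq[n]$ and $\Lambda>0$. We claim that

$$\Pr\Big[\text{at some time, }K\cap S=\emptyset\text{ and }\sum_{i\in K}p_i\ge\Lambda\Big]\le e^{-\Lambda}.\tag{8}$$

To see this, fix the priorities outside $K$, and consider the deterministic run in which no element of $K$ is ever admitted to $S$. The actual run agrees with it for as long as $K\cap S=\emptyset$. Let $p^*$ be the vector $p$ at the first time that $\sum_{i\in K}p_i\ge\Lambda$ in the deterministic run. If there is no such time, the event in (8) is empty. Otherwise the event implies $\xi_i>p_i^*$ for all $i\in K$. This has probability $\prod_{i\in K}(1-p_i^*)\le e^{-\Lambda}$, proving (8).

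Apply (8) with $\Lambda=3\lambda(k+1)$ to every $K\in\mathcal K_k$ and every $k\ge0$. The total failure probability is at most $\sum_ke^{-2\lambda(k+1)}\le e^{-\lambda}$. Outside this event, Lemma 5 gives

$$\sum_{i\in V_I}p_i\le E_I\tag{9}$$

at the start of every audit. Since $p_i\ge1/(\lambda^3R^2)$, the bound on $|V_I|$ follows.

Now condition on the history before an audit. The priorities of the nonmembers of $S$ are independent, and $\xi_i$ is uniform on $(p_i,1]$. So the elements of $V_I$ enter $S$ independently, with probabilities

$$\frac{\min\{1,2p_i\}-p_i}{1-p_i}\le2p_i .$$

A sum of independent Bernoulli variables with mean at most $m$ exceeds $6m$ with probability at most $2^{-6m}$. Thus, whenever (9) holds, $|V'_I|\le12E_I$ except with probability $e^{-\lambda}$. By the same bound, $|S|\le1+6b/\lambda^3$ initially, except with probability $e^{-\lambda}$. By (3), the final size is at most

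$$1+6b/\lambda^3+12\lambda N^3\le19b/\lambda^3 .\qquad∎$$

### B.7 Proof of Theorem 1

Since $N^3=O(\lambda^{12}\kappa)$, the hypothesis on $s$ implies (3) in every phase.

**Correctness.** Begin with one scan at $e_1$, with $\eta=1$, and let $i$ be its result. By (2) and convexity,

$$f(e_i)\le f(e_1)+\langle\nabla f(e_1),x^*-e_1\rangle+2\eta+2\le f^*+4 .$$

Starting from $e_i$, run Algorithm 1 for $h=4,2,1,\dots$ while $h>\varepsilon$. By Lemma 4, the last output is $\varepsilon$-optimal.

**Sparsity.** Assume that the conclusions of Lemma 6 hold for all lengths and phases. Each phase then adds at most $N+19b/\lambda^2\le20b/\lambda^2$ coordinates to the support of its input. Hence $|W|\le1+20b/\lambda\le b$ at all times, and Lemma 1 applies at every point where a gradient is used. The implementation aborts if $|W|$ ever exceeds $b$.

**Scans and proximal steps.** In one phase, the scans cost $\tilde O(NR)$ queries. By Lemma 3, the proximal steps cost $\tilde O(N/\sqrt\alpha)=\tilde O(N^{3/2})$ queries. The entries of each $g_t$ on $W$ are recorded, so the threshold in (5) is known classically.

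**Audits.** Fix a length $w$. There are at most $N/w$ windows of this length. By Lemma 6 and (3), we have $|V'_I|\le b$ and $|V_I|\le\nu_Ib$, where

$$\nu_I=\frac{R^2E_I}{\lambda N^3},\qquad\sum_I\nu_I\le\frac{R^2w}N .$$

By Cauchy–Schwarz,

$$\sum_I\sqrt{1+\nu_I}\le\frac Nw+R .\tag{10}$$

Testing a batch for membership in $V_I$ takes $O(w)$ queries. We distinguish two cases.

*Case $wR\le N$.* List every $V_I$ by Lemma 2(1), and keep the counters in classical memory. By (10), the total cost is

$$\tilde O\big(wR\,(N/w+R)\big)=\tilde O(NR).$$

*Case $wR>N$.* Membership in $V'_I$ is determined by the priority and by the flags in all windows of length $w$ so far. These windows are disjoint, so a batch can be tested with $O(N)$ queries. List $V'_I$ by Lemma 2(2). By (10), the total cost is

$$\tilde O\big(NR+N\,(N/w+R)\big)=\tilde O(NR).$$

There are at most $\lambda$ lengths and $\lambda$ phases, and $N=\tilde O(\kappa^{1/3})$. This gives the stated number of queries.

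**Failure probability and qubits.** The exceptional events of Lemma 6 have total probability at most $\lambda^2(N+2)e^{-\lambda}\le1/(2d)$, for large $c_0$. Choose the error parameters in Lemmas 1 and 2 and in minimum finding to be small inverse polynomials in $d$. Errors in norm and failure probabilities accumulate additively, so together they contribute at most $1/(2d)$.

Each circuit holds $b$ indices, with a constant number of accumulators and counters for each index, and reuses the workspace of Lemma 1. Each $\theta_t$ is a power of two and is at least $\Gamma^2/6$. So $y^I_i/(\alpha\eta)$ is represented exactly with $O(\log(dG))$ bits. The bound on the number of qubits follows. ∎

### B.8 Proof of Lemma 7

Let $\chi(u)=u+\rho(u)$. This function is nondecreasing and $1$-Lipschitz, it is at least $-\gamma/2$, and it equals $u$ for $u\ge0$. With $r(x)=\gamma\sum_i\rho(x_i)\ge0$, we have

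$$\ell_t(x)=r(x)-\gamma\chi(x_{c_t})-2\gamma^2t .$$

**Locality.** Let $\mathrm{pre}_c(\mathrm{supp}\,x)$ have length $k$. The claim is trivial for $k=T$. Otherwise $x_{c_{k+1}}=0$, so $\ell_1(x),\dots,\ell_{k+1}(x)$ are determined by $x$ and the prefix. For $t>k+1$,

$$\ell_t(x)\le\ell_{k+1}(x)+\tfrac12\gamma^2-2\gamma^2<\ell_{k+1}(x)-\gamma^2 .$$

If the maximizer $p$ had $p_t>0$, optimality would require $\ell_t(x)-\gamma^2p_t\ge\ell_{k+1}(x)-\gamma^2p_{k+1}$, a contradiction. So only the first $k+1$ terms affect the value.

**Smoothness.** Each $\ell_t$ is convex and $1$-smooth in the Euclidean norm. Hence $f_c$ is a maximum of convex functions, and is convex. Write $f_c=M\circ\ell$, where

$$M(y)=\max_{p\in\Delta_T}\big\{\langle p,y\rangle-\tfrac{\gamma^2}2\|p\|_2^2\big\}.$$

The function $M$ is $\gamma^{-2}$-smooth, its gradient lies in $\Delta_T$, and $M(y+a\mathbf 1)=M(y)+a$. With $p=\nabla M(\ell(x))$, it follows that

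$$\begin{aligned}f_c(x')-f_c(x)&\le\langle p,\ell(x')-\ell(x)\rangle+\frac12\sum_t\big(\chi(x'_{c_t})-\chi(x_{c_t})\big)^2\\&\le\langle\nabla f_c(x),x'-x\rangle+\|x'-x\|_2^2 .\end{aligned}$$

The last step uses that the $c_t$ are distinct. Together with convexity, this shows that $f_c$ is $2$-smooth.

**Gap.** At the feasible point $\frac1T\sum_te_{c_t}$, the value of $f_c$ is at most $-\gamma/T$. If $x_{c_T}\le1/(2T)$, then taking $p=e_T$ gives

$$f_c(x)\ge-\frac\gamma{2T}-\frac52\gamma^2T=-\frac{3\gamma}{4T}.$$

The difference is at least $\gamma/(4T)=1/(40T^3)$. ∎

### B.9 Proof of Lemma 8

Defer all measurements. Hold $c_1,\dots,c_T$ in $T$ extra registers, each initially in the uniform superposition $|u\rangle$ over $[d]$. A query is the self-adjoint unitary $O$ that XORs $\mathrm{pre}_c(J)$ into an answer register.

Let $\Pi_k$ project registers $k+1,\dots,T$ onto $|u\rangle$, and put $\Pi_{-1}=0$. The projectors $Q_k=\Pi_k-\Pi_{k-1}$, for $0\le k\le T$, are mutually orthogonal and sum to the identity. We measure progress by the operator

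$$Z=\sum_kkQ_k ,$$

whose initial expectation is zero. Put $r=\sqrt{s/d}\le1/2$.

Fix $j>k$. Let $O'$ be the oracle that truncates the answer to length at most $j-1$. It does not act on registers $j,\dots,T$, so $Q_jO'Q_k=0$. Let $P$ project onto the basis states with $c_1,\dots,c_j\in J$. Then $O-O'=(O-O')P$. Moreover $\|P\Pi_k\|\le r^{j-k}$, because on the range of $\Pi_k$ the registers $k+1,\dots,j$ are uniform and independent of $J$. Therefore

$$\|Q_jOQ_k\|\le2r^{j-k}.$$

The same bound holds for the adjoint $Q_kOQ_j$.

The summands of $O_m=\sum_kQ_{k+m}OQ_k$ have orthogonal domains and orthogonal ranges. So $\|O_m\|\le2r^{|m|}$ for $m\ne0$, and

$$\|ZO-OZ\|=\Big\|\sum_{m\ne0}mO_m\Big\|\le4\sum_{m\ge1}mr^m\le16r .$$

The other operations of the algorithm commute with $Z$. After $q$ queries, the final state $\psi$ therefore satisfies

$$T\|Q_T\psi\|^2\le\langle\psi|Z|\psi\rangle\le16rq .$$

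In the component $\Pi_{T-1}\psi$, the entry $c_T$ is uniform and independent of the output. This component contributes at most $\sqrt{2T/d}\le\sqrt{2/81}$ to the success amplitude. Hence

$$\|Q_T\psi\|^2\ge\big(\sqrt{0.66}-\sqrt{2/81}\big)^2>0.4,$$

and $q\ge T/(40r)$. ∎

### B.10 Proof of Theorem 2

Let $T=\lfloor(\kappa/81)^{1/3}\rfloor\ge1$, so that $d\ge81T^3$. Draw $c$ uniformly from $[d]^T$, and run the algorithm on $\frac L2f_c$. By Lemma 7, each value query can be simulated with two prefix queries.

The entries of $c$ are distinct with probability at least $1-T^2/(2d)\ge161/162$. In that case the objective is convex and $L$-smooth. Since $L/(80T^3)>\varepsilon$, every $\varepsilon$-optimal point has $x_{c_T}>1/(2T)$. A feasible point has at most $2T$ coordinates this large.

We thus obtain a set of size at most $2T$ that contains $c_T$ with probability at least $\frac23\cdot\frac{161}{162}>0.66$. By Lemma 8, the algorithm makes at least $T\sqrt{d/s}/80$ queries. ∎

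### B.11 Proof of Theorem 3

Let $p$ be the uniform distribution on the first $2s$ coordinates, and let $r=1/(2\sqrt s)$. An $s$-sparse point vanishes on at least $s$ of these coordinates, so its Euclidean distance from $p$ is at least $r$.

Let $v$ be the unit vector on the same coordinates with $s$ entries $1/\sqrt{2s}$ followed by $s$ entries $-1/\sqrt{2s}$. Define

$$B(y)=\langle v,y\rangle\big(1-\|y\|_2^2\big)_+^2 .$$

This function is continuously differentiable and vanishes outside the open unit ball. Inside that ball,

$$\nabla^2B(y)=-4(1-\|y\|_2^2)\big(vy^\top+yv^\top+\langle v,y\rangle I\big)+8\langle v,y\rangle yy^\top ,$$

which has operator norm at most $12$. Hence the functions

$$f_\pm(x)=\frac{Lr^2}2\Big(\frac12\|y\|_2^2\pm\frac{B(y)}{12}\Big),\qquad y=\frac{x-p}r,$$

are convex and $L$-smooth, and they agree at all $s$-sparse points.

The points $p\mp rv/12$ lie in the simplex, and

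$$f_\pm\Big(p\mp\frac{rv}{12}\Big)=\frac{Lr^2}2\Big(\frac1{288}-\frac1{144}\Big(\frac{143}{144}\Big)^2\Big)\le-\frac L{2400s}<-\varepsilon .$$

Each function is therefore negative at all of its $\varepsilon$-optimal points. Since $f_++f_-\ge0$ everywhere, no point is $\varepsilon$-optimal for both. ∎

### B.12 Proof of Theorem 4

Braverman et al. [21] proved that every bounded-error quantum protocol for disjointness of subsets of $[d]$ with $r\ge2$ rounds communicates $\Omega(d/(r\log^8r))$ qubits.

Let Alice hold $A\subseteq[d]$ and Bob hold $B\subseteq[d]$, and put

$$f(x)=-4\varepsilon\langle\mathbf 1_A+\mathbf 1_B,x\rangle .$$

Alice runs a given $Q$-query algorithm. For each query, she adds her rounded part of $f(\pi(z))$ and sends both registers to Bob. He adds his rounded part and returns them. The total rounding error is at most one unit in the last place.

If $A\cap B\ne\emptyset$, then an $\varepsilon$-optimal point $x$ satisfies

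$$\frac74\le\langle\mathbf 1_A+\mathbf 1_B,x\rangle\le1+\sum_{i\in A\cap B}|x_i| .$$

Alice samples an index $i$ with probability $|x_i|$, and gives up with the remaining probability. The players then check whether $i\in A\cap B$. They find a common element with probability at least $1/2$ if one exists, and they never report a false one.

Two repetitions decide disjointness with $O(Q+1)$ rounds and $O((Q+1)q)$ qubits. Therefore $(Q+1)^2q=\tilde\Omega(d)$. ∎
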